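# Sharp Limits for the Separation of Diffusion and Jump Components in High-Frequency CIR and CKLS Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when all increments of a discretely observed CKLS jump–diffusion can be classified correctly. The horizon $T_n=n\Delta_n$ may be fixed or may grow like any power of $1/\Delta_n$. Under a doubling condition on the jump-size distribution $F$, the largest success probability available to any rule, even one that knows the model, is $e^{-\Lambda_n}+o(1)$, where
$$\Lambda_n=\lambda T_n\int F\big(\sigma x^\gamma\sqrt{2\Delta_n\log n}\big)\,\pi(dx),$$
$\lambda$ is the jump intensity and $\pi$ is the stationary law. This value is attained by thresholding variance-stabilized increments, normalized by the minimum density power divergence estimator (MDPDE). For $\gamma=1$ we obtain a necessary and sufficient condition for consistency without the doubling condition. We also find the exact range of the Gumbel approximation for Euler residuals. In the CIR model with Feller index $\nu$, it holds if and only if $n(\Delta_n/\log n)^\nu\to0$, and a Fréchet limit appears beyond this range. The stabilized statistic has a Gumbel limit without this restriction and without the Feller condition.

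## 1 Introduction

Mean-reverting stochastic differential equations are standard models for interest rates and volatility. The square-root process of Cox, Ingersoll and Ross (1985) and its extension by Chan, Karolyi, Longstaff and Sanders (1992) are the best known examples. Adding jumps to these models raises a basic statistical question: which sampling intervals contain a jump?

On a fixed horizon the answer is well understood. Mancini (2009) showed that thresholding eventually identifies every jump interval when jumps have finite activity. Lee and Mykland (2008) calibrated the threshold by the Gumbel law of the largest standardized increment. Palmes and Woerner (2013) established this limit for general stochastic volatility models.

On a growing horizon the number of jumps diverges, and the smallest jump may shrink as fast as the diffusion noise. Work in this regime has mainly given conditions sufficient for parameter estimation; see Shimizu and Yoshida (2006) and Masuda and Uehara (2021). For $\Delta_n=n^{-a}$ and a jump density that is positive at zero, the latter authors require $a>5/6$. Figueroa-López and Nisen (2013) and Figueroa-López, Li and Nisen (2020) minimized the expected number of misclassifications among threshold rules, for volatility independent of the driving noise. We know of no earlier bound for jump–diffusions on the probability that an arbitrary rule classifies every increment correctly.

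A robust normalization is supplied by the MDPDE of Basu et al. (1998), applied to diffusions by Lee and Song (2013). Eguchi and Masuda (2025) proved its asymptotic mixed normality under jumps on a fixed horizon. The closest work to ours is Barick (2026), which standardizes CKLS Euler residuals by the MDPDE and states a Gumbel limit and consistency of classification. Those theorems are formulated for a fixed horizon and assume consistent estimators, while the accompanying estimation theory and simulations use a growing horizon.

The present paper treats both regimes and strengthens these results in three ways. First, we give a necessary and sufficient condition for the Gumbel limit of Euler residuals, and a modified statistic that needs no such condition. Second, we prove the required accuracy of the MDPDE in the presence of jumps. Third, we compute the optimal probability of classifying all increments and show that the modified rule attains it. For a jump density that is positive at zero, consistent classification is possible exactly when $a>2/3$.

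Several tools are borrowed. The variance-stabilizing map is the classical Lamperti transform. Reducing support recovery to coordinatewise Bayes tests is familiar from sparse sequence models (Butucea et al., 2018; see also Gao and Stoev, 2020). Rare dependent events are handled by conditional probabilities, as in Freedman (1974), and by blocking, as in Leadbetter, Lindgren and Rootzén (1983).

Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Theoretical Background

We consider
$$dX_t=(\beta_1-\beta_2X_t)\,dt+\sigma X_t^\gamma\,dW_t+dJ_t,\tag{1}$$
with known $\gamma\in[1/2,1]$, observed at $t_i=i\Delta_n$, $0\le i\le n$.

**Assumption 1.** The constants $\beta_1,\beta_2,\sigma,X_0$ are positive. The process $J$ is compound Poisson, independent of $W$, with intensity $\lambda\ge0$. Its jump law $F$ is concentrated on $(0,\infty)$ and has finite moments of all orders.

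**Assumption 2.** $\inf_nT_n>0$, and $n\Delta_n^q\to0$ for some $q>1$.

Jumps are taken positive because negative jumps independent of the state could move $X$ out of its state space. The condition $n\Delta_n^q\to0$ is the one under which Barick (2026, Result 3) quotes consistency of the MDPDE. We write
$$F(y)=F((0,y]),\qquad \nu=2\beta_1/\sigma^2,\qquad p=1+2\beta_2/\sigma^2 .$$
The Feller condition $\nu\ge1$ is not assumed. We use three known facts.

**Result 1** (Ikeda and Watanabe, 1989, Chapters IV and VI; Itô and McKean, 1965, §4.11; applied between jumps). Equation (1) has a unique nonnegative strong solution. It is strong Markov, and strictly positive if $\gamma>1/2$. For fixed $W$, decreasing the initial value, or decreasing or deleting jumps, cannot increase the solution. For $t>0$ the law of $X_t$ has no atoms.

**Result 2** (Kawazu and Watanabe, 1971; Jin, Rüdiger and Trabelsi, 2015). Let $\gamma=1/2$, $c_t=\sigma^2(1-e^{-\beta_2t})/(2\beta_2)$ and $\psi_t(z)=ze^{-\beta_2t}/(1+zc_t)$. For $z\ge0$,
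$$E_xe^{-zX_t}=(1+zc_t)^{-\nu}\exp\Big\{-x\psi_t(z)-\lambda\int_0^t\!\!\int(1-e^{-y\psi_s(z)})F(dy)\,ds\Big\}.\tag{2}$$
If $\lambda=0$, this holds for all $z>-1/c_t$.

**Result 3** (Goldie, 1991, Theorem 4.1). Let $A>0$ and $B\ge0$ satisfy $EA^p=1$, $EA^p\log^+A<\infty$ and $EB^p<\infty$, with $\log A$ non-arithmetic. If $R$ is independent of $(A,B)$ and has the law of $AR+B$, then $x^pP(R>x)$ has a finite limit as $x\to\infty$.

The process has a unique stationary law $\pi$; see Lemma 1.

### 2.1 Robust Estimation of the Diffusion Scale

Let $\Theta\subset\mathbb R^2\times(0,\infty)$ be compact and contain $(\beta_1,\beta_2,\sigma)$. For $\theta\in\Theta$ put
$$R_i(\theta)=\frac{X_{t_i}-X_{t_{i-1}}-(\theta_1-\theta_2X_{t_{i-1}})\Delta_n}{X_{t_{i-1}}^\gamma\sqrt{\Delta_n}}.$$
For fixed $\alpha>0$, the MDPDE is any measurable minimizer over $\Theta$ of
$$H_n(\theta)=\theta_3^{-\alpha}\Big\{(1+\alpha)^{-1/2}-\frac{1+\alpha}{\alpha n}\sum_{i=1}^n e^{-\alpha R_i(\theta)^2/(2\theta_3^2)}\Big\}.$$

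**Proposition 1.** Under Assumptions 1 and 2, the third component of the MDPDE equals $\sigma+O_p(n^{-\delta})$ for some $\delta>0$.

From now on $\hat\theta_n=(\hat\beta_{1n},\hat\beta_{2n},\hat\sigma_n)$ is any estimator satisfying
$$\hat\theta_n\in\Theta,\qquad(\hat\sigma_n-\sigma)\log n\xrightarrow{P}0.\tag{3}$$
By Proposition 1, the MDPDE qualifies.

**Remark 1.** Consistency alone does not give a Gumbel limit. The consistent choice $\hat\sigma_n=\sigma\{1+(2\log n)^{-1/2}\}$ lowers the maximal residual by about one, while the Gumbel fluctuations have order $(\log n)^{-1/2}$.

## 3 Proposed Test for Jumps and Its Optimality

Assumptions 1 and 2 and condition (3) hold throughout this section. Let $\mathcal J_n$ be the set of $i\le n$ for which $(t_{i-1},t_i]$ contains a jump, and let $\mathcal C_n$ be its complement. Put
$$u_n=\sqrt{2\log n},\qquad a_n=u_n-\frac{\log\log n+\log\pi}{2u_n},\qquad b_n=\frac1{u_n},\qquad s_n=\sigma u_n\sqrt{\Delta_n},$$
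where $\pi$ in the formula for $a_n$ is the usual constant. We say that $M_n$ *has the Gumbel limit* if $P(M_n\le a_n+b_nz)\to\exp(-e^{-z})$ for all real $z$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

We begin with the Euler residuals of Barick (2026),
$$Z_{i,n}=R_i(\hat\theta_n)/\hat\sigma_n,\qquad M_n^Z=\max_{i\in\mathcal C_n}|Z_{i,n}|.$$

**Theorem 1 (Extremes of Euler residuals).**

(a) If $\gamma>1/2$, then $M_n^Z$ has the Gumbel limit.

(b) If $\gamma=1/2$, then $M_n^Z$ has the Gumbel limit if and only if
$$n(\Delta_n/\log n)^\nu\to0.\tag{4}$$
If (4) fails, then $\limsup_nP(M_n^Z>2u_n)>0$.

(c) Let $\gamma=1/2$, $\nu\ne1$, $T_n\to\infty$ and $\hat\beta_{1n}\xrightarrow{P}\beta_1$. Then
$$\sup_{v>0}\Big|P(M_n^Z\le v)-\exp\{-2n\bar\Phi(v)-Kn\Delta_n^\nu v^{-2\nu}\}\Big|\to0.$$
Here, with $\Gamma_\nu$ a gamma variable of shape $\nu$ and unit scale,
$$K=\frac{w_\infty(\beta_2/2)^\nu}{\Gamma(\nu+1)}E|\Gamma_\nu-\nu|^{2\nu},\qquad w_t=\exp\Big\{-\lambda\int_0^t\!\!\int\big(1-e^{-ye^{-\beta_2s}/c_s}\big)F(dy)\,ds\Big\}>0.$$

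In the setting of (c), if $n(\Delta_n/\log n)^\nu\to\infty$, then $M_n^Z/(Kn\Delta_n^\nu)^{1/(2\nu)}$ converges to the Fréchet law $\exp(-z^{-2\nu})$. The large residuals come from observations very close to zero. They occur even when the true parameters are used.

To remove this effect, let $h(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma<1$ and $h(x)=\log x$ for $\gamma=1$. Define
$$U_{i,n}=\frac{h(X_{t_i})-h(X_{t_{i-1}})}{\hat\sigma_n\sqrt{\Delta_n}}.$$

**Theorem 2 (Extremes of stabilized increments).** For every $\gamma\in[1/2,1]$ and every $\nu>0$, $\max_{i\in\mathcal C_n}|U_{i,n}|$ has the Gumbel limit.

We therefore use the rule
$$\hat{\mathcal J}_n=\{i:|U_{i,n}|>\xi_n\},\qquad\text{where }\ (\xi_n-a_n)/b_n\to\infty,\quad\xi_n/u_n\to1.\tag{5}$$
The threshold is deterministic, and $\xi_n=\sqrt{2\log n}$ is admissible. The benchmark is
$$P_n^*=\sup_{\tilde{\mathcal J}_n}P(\tilde{\mathcal J}_n=\mathcal J_n).$$
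The supremum is over all rules based on $X_{t_0},\dots,X_{t_n}$, including those that use the true $\beta_1,\beta_2,\sigma,\lambda$ and $F$. The difficulty of the problem is measured by
$$B_n(k)=\lambda\Delta_n\sum_{i=1}^nF(ks_nX_{t_{i-1}}^\gamma),$$
the cumulative intensity of jumps no larger than $k$ times the local noise maximum.

**Theorem 3 (General jump laws).**

(a) If $B_n(3)\xrightarrow{P}0$, then $P(\hat{\mathcal J}_n=\mathcal J_n)\to1$. This is the case whenever $T_n$ is bounded. It is also the case when $\gamma<1$ and $F(y)=O(y^r)$ as $y\downarrow0$ for every $r$.

(b) If $P_n^*\to1$, then $B_n(k)\xrightarrow{P}0$ for every $0<k<q^{-1/2}$.

(c) Let $\gamma=1$. Each of the statements $P_n^*\to1$ and $P(\hat{\mathcal J}_n=\mathcal J_n)\to1$ is equivalent to
$$\lambda T_n\int\min\{1,(s_n/y)^p\}\,F(dy)\to0.\tag{6}$$

Parts (a) and (b) locate the critical jump size up to a constant factor. Our main result removes this gap and gives the success probability itself.

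**Theorem 4 (Optimal probability of correct classification).** Suppose that for some $C,\kappa>0$, with $\kappa<p$ if $\gamma=1$,
$$F(vy)\le Cv^\kappa F(y)\qquad(v\ge1,\ y>0).\tag{7}$$
Let $\Lambda_n=\lambda T_n\int F(s_nx^\gamma)\,\pi(dx)$. Then
$$P_n^*=e^{-\Lambda_n}+o(1)\qquad\text{and}\qquad P(\hat{\mathcal J}_n=\mathcal J_n)=e^{-\Lambda_n}+o(1).$$

Thus, under (7), knowing the parameters and the jump law brings no asymptotic advantage over rule (5). This includes the regime in which the success probability has a limit strictly between zero and one.

**Corollary 1.** Let $\lambda>0$ and $F(y)\sim c_Fy^\kappa$ as $y\downarrow0$, where $c_F,\kappa>0$ and $\kappa<p$ if $\gamma=1$. Then Theorem 4 applies, and
$$\Lambda_n\sim\lambda c_F\sigma^\kappa\Big(\int x^{\gamma\kappa}\pi(dx)\Big)\,T_n(2\Delta_n\log n)^{\kappa/2}.$$
For $\Delta_n=n^{-a}$ with $0<a\le1$, rule (5) is consistent if $a>2/(2+\kappa)$. If $a\le2/(2+\kappa)$, every rule has success probability tending to zero.

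**Corollary 2.** Replace $U_{i,n}$ by $Z_{i,n}$ in (5). Theorems 3 and 4 remain true if $\gamma>1/2$, or if $\gamma=1/2$ and (4) holds. If $\gamma=1/2$ and (4) fails, this rule is not consistent.

## 4 Illustrative Examples

The following examples are direct consequences of Section 3. In each, $\Delta_n=n^{-a}$ and $\lambda>0$.

*CIR with exponential jumps.* Here $\kappa=1$, so consistent classification is possible exactly when $a>2/3$. Euler residuals also need $a\nu\ge1$. Take $\nu=1.2$ and $a=0.75$, so that the Feller condition holds. With the true parameters, $M_n^Z$ has order $n^{1/24}$, and the Euler rule raises a false alarm with probability tending to one. Rule (5) makes no error with probability tending to one.

*Proportional volatility.* Let $\gamma=1$ and let every jump have size one. By (6), consistent classification is possible exactly when $a>2/(2+p)$. Jumps of fixed size can therefore be undetectable, because $X$ reaches levels at which the diffusion noise hides them.

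*A design with $a=0.55$.* The simulations of Barick (2026) use this exponent, $\gamma=0.7$, and normal jump sizes with mean at least $1$ and standard deviation $0.1$. If the sizes are conditioned to be positive, Corollary 1 gives $P_n^*\to0$. The jump density at zero is below $10^{-21}$, however, so this does not conflict with the good performance reported there for $n\le2000$.

## 5 Conclusion

On long horizons, exact classification is limited by jumps smaller than about $\sigma X^\gamma\sqrt{2\Delta_n\log n}$. Under (7), a robustly normalized, variance-stabilized threshold rule attains the best possible success probability. Euler residuals do equally well when their Gumbel approximation is valid, and for the CIR model this is decided by (4).

Two cases remain incomplete. For $\gamma<1$ and jump laws violating (7), Theorem 3 leaves a constant factor between the necessary and the sufficient jump size. For $\nu=1$, criterion (4) is proved, but the limit law when it fails is not identified.

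## A Appendix

### A1 Notation and auxiliary results

Write $\Delta=\Delta_n$, $x_i=X_{t_{i-1}}$, $Y=h(X)/\sigma$, and
$$G_i=(W_{t_i}-W_{t_{i-1}})/\sqrt\Delta,\qquad U_i=(Y_{t_i}-Y_{t_{i-1}})/\sqrt\Delta.$$
Let $\mathcal F_i$ be generated by $(W,J)$ up to time $t_i$. The law of the process started at $x$ is $P_x$, and $P_x^0$ is the same law without jumps. Positive constants $c,C$ may change from line to line, and $n$ is taken large.

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$, uniformly in the variables concerned. Assumption 2 gives $c/n\le\Delta=o(n^{-1/q})$, so $\exp(-\Delta^{-c})$ is negligible.

Fix $\varepsilon=1/12$. Let $I_n=[\Delta^\varepsilon,\Delta^{-\varepsilon}]$ if $\gamma<1$ and $I_n=[\Delta^\varepsilon,\infty)$ if $\gamma=1$. Call an index $i$ *regular* if $x_i\in I_n$, and *low* if $x_i<\Delta^\varepsilon$. Let $\mathcal R_n$ be the set of regular indices in $\mathcal C_n$.

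**Lemma 1.**

(a) For every $r>0$, $\sup_tEX_t^r<\infty$ if $\gamma<1$, and $\sup_tEX_t^{-r}<\infty$ if $\gamma>1/2$. If $\gamma=1$, then $\sup_tP(X_t>x)\le Cx^{-p}$.

(b) Let $\gamma=1/2$. Then $\sup_tP(X_t\le y)\le Cy^\nu$ and $\sup_xP_x(X_t\le y)\le e(y/c_t)^\nu$. If $y\to0$, $t\to t_*\in(0,\infty]$ and $xe^{-\beta_2t}\to x_*<\infty$ jointly, then
$$y^{-\nu}P_x(X_t\le y)\to\frac{w_{t_*}e^{-x_*/c_{t_*}}}{c_{t_*}^\nu\,\Gamma(\nu+1)}>0.\tag{A.1}$$

(c) There is a unique stationary law $\pi$, and it has no atoms. If $T_n\to\infty$, the empirical distribution function of $x_1,\dots,x_n$ converges uniformly in probability to that of $\pi$.

*Proof.* (a) Let $\mathcal A$ be the generator. For $\gamma<1$ take $f(x)=(1+x)^r$ with integer $r\ge2$. The diffusion and jump terms of $\mathcal Af$ are $o(f)$ at infinity, so $\mathcal Af\le C-cf$. For $\gamma>1/2$ take $f(x)=x^{-r}$. Jumps decrease $f$, so
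$$\mathcal Af\le-r\beta_1x^{-r-1}+r\beta_2x^{-r}+\tfrac12r(r+1)\sigma^2x^{2\gamma-r-2}\le C-cf.$$
Itô's formula for $e^{ct}f(X_t)$, localization and Fatou's lemma give both moment bounds.

For $\gamma=1$ put $L_t=\sigma W_t-(\beta_2+\sigma^2/2)t$. Then $e^{pL}$ is a martingale and
$$X_t=X_0e^{L_t}+\int_0^te^{L_t-L_s}(\beta_1ds+dJ_s).\tag{A.2}$$
The first term has $p$th moment $X_0^p$. By time reversal, the second is stochastically at most $R=\int_0^\infty e^{L_s}(\beta_1ds+dJ_s)$, which has finite mean. Result 3 applies to $R$ with $A=e^{L_1}$ and $B$ the integral over $[0,1]$.

(b) By (2),
$$P_x(X_t\le y)\le eE_xe^{-X_t/y}\le e\Big(\frac y{y+c_t}\Big)^\nu\exp\Big(-\frac{xe^{-\beta_2t}}{y+c_t}\Big).$$
This gives the second bound. For the first, use $c_t\ge c_1$ when $t\ge1$, and $\sup_{z>0}z^{-\nu}e^{-c/z}<\infty$ when $t\le1$.

The inner integral in (2) is at most $\min(1,Ce^{-\beta_2s}/c_s)$, which is integrable on $(0,\infty)$. Hence $w_\infty>0$, and for every $z>0$,
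$$y^{-\nu}E_xe^{-zX_t/y}\to(zc_{t_*})^{-\nu}w_{t_*}e^{-x_*/c_{t_*}}.$$
The continuity theorem for Laplace transforms of measures (Feller, 1971, XIII.1) gives (A.1).

(c) Solutions started at $x,x'$ with the same noise stay ordered. Since the drift is linear, $E|X_t-X_t'|=|x-x'|e^{-\beta_2t}$. The semigroup is therefore a strict contraction in the Wasserstein-1 distance. Its fixed point $\pi$ satisfies
$$|E_xf(X_t)-\pi(f)|\le C_f(1+x)e^{-\beta_2t}$$
for Lipschitz $f$. This gives uniqueness, and $\pi$ has no atoms by Result 1.

If $f$ is also bounded and $\pi(f)=0$, then $|Ef(X_s)f(X_t)|\le Ce^{-\beta_2|t-s|}$. Hence $E(n^{-1}\sum_if(x_i))^2\le C/T_n$. This proves weak convergence in probability, and Pólya's theorem gives uniform convergence. ∎

By Lemma 1, outside an event of negligible probability every index is regular or low, and none is low if $\gamma>1/2$. For every $\gamma$,
$$P(i\text{ is low})\le C\Delta^{\varepsilon\nu},\qquad P(i\notin\mathcal R_n)\le C\Delta^c.\tag{A.3}$$

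**Lemma 2.** The following hold uniformly over starting points $x\in I_n$.

(a) Fix a jump path on $[0,\Delta]$ of total size $y\ge0$, and put $y^*=\min(y,x^\gamma\Delta^{1/2-\varepsilon})$. The event $\Omega=\{\sup_{t\le\Delta}|W_t|\le\Delta^{1/2-\varepsilon}\}$ has a complement of negligible probability, and on $\Omega$,
$$U_1\ge G_1+y^*/(\sigma x^\gamma\sqrt\Delta)-C\Delta^{1/4}.$$
If $y=y^*$, then on $\Omega$ the process stays in $[x/2,2x]$ and
$$|U_1-G_1-y/(\sigma x^\gamma\sqrt\Delta)|\le C\Delta^{1/4}.$$
If $y=0$, then also $\sup_\Theta|R_1(\theta)-\sigma G_1|\le C\Delta^{1/4}$ on $\Omega$.

(b) For $x'\in[x/2,2x]$, $t\le\Delta$ and Borel $D$, up to negligible additive errors,
$$\tfrac12P(W_t\in D)\le P^0_{x'}(Y_t-Y_0\in D)\le2P(W_t\in D).$$

*Proof.* (a) Suppose first that $y=y^*$. Between jumps, and until $X$ leaves $[x/2,2x]$, we have $dY=\mu(X)\,dt+dW$ with
$$\mu(z)=\frac{\beta_1-\beta_2z}{\sigma z^\gamma}-\frac{\gamma\sigma}2z^{\gamma-1},\qquad|\mu(X)|\le C\Delta^{-\varepsilon}.$$
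By concavity of $h$, the jumps of $Y$ up to and including the exit time sum to at most $Cy/x^\gamma$. On $\Omega$, therefore, $|Y_t-Y_0|\le C\Delta^{1/2-\varepsilon}$ up to that time. An exit requires a displacement of at least $cx^{1-\gamma}\ge c\Delta^\varepsilon$, so none occurs by time $\Delta$.

It follows that $|X_t/x-1|\le C\Delta^{1/2-2\varepsilon}$. By the mean value theorem, the jumps of $Y$ sum to $y(\sigma x^\gamma)^{-1}\{1+O(\Delta^{1/2-2\varepsilon})\}$, and
$$X_\Delta-x=\sigma x^\gamma\sqrt\Delta\,U_1\{1+O(\Delta^{1/2-2\varepsilon})\}.$$
We have $|U_1|\le C\Delta^{-\varepsilon}$ and $1/2-3\varepsilon=1/4$. The drift terms in $U_1$ and $R_1(\theta)$ are $O(\Delta^{1/2-\varepsilon})$. This proves the claims for $y=y^*$. If $y>y^*$, scale the jumps down to total size $y^*$ and use Result 1.

(b) The same argument applies from $x'$. Let $\tilde\mu_s=\mu(X_s)$ until the exit from $[x'/2,2x']$, and $\tilde\mu_s=0$ afterwards. On $\Omega$, $Y-Y_0=W+\int\tilde\mu\,ds$. By Girsanov's theorem, the right side is a Brownian motion under the measure with density
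$$\exp\Big(-\int_0^\Delta\tilde\mu\,dW-\frac12\int_0^\Delta\tilde\mu^2ds\Big).$$
Since $\int_0^\Delta\tilde\mu^2ds\le C\Delta^{1-2\varepsilon}$, the exponential martingale inequality shows that this density lies in $[1/2,2]$ outside an event that is negligible under both measures. ∎

**Lemma 3.** Let $\gamma=1/2$ and $\eta\in(0,1)$. For $x\le1$, $t\le\Delta$ and $u\ge0$,
$$P_x^0(|Y_t-Y_0|>u\sqrt\Delta)\le C_\eta e^{-(1-\eta)u^2/2}.$$

*Proof.* Put $V=X_t/c_t$ and $m=(xe^{-\beta_2t}/c_t)^{1/2}$. By (2),
$$Ee^{zV}=(1-z)^{-\nu}\exp\{m^2z/(1-z)\}\qquad(z<1).$$
Let $w\ge1$ and $m'=\max(m,1)$. Chernoff's bound with $z=(w-1)/(m'+w-1)$ gives
$$P(\sqrt V>m+w)\le P(\sqrt V>m'+w-1)\le w^\nu e^{-(w-1)^2}.$$
For $w<m$, the choice $z=-w/(m-w)$ gives $P(\sqrt V<m-w)\le e^{-w^2}$. Finally, $c_t\le\sigma^2\Delta/2$ implies $|Y_t-Y_0|\le\sqrt{2\Delta}\,|\sqrt V-m|+C\Delta$. ∎

**Lemma 4.** For each $n$, let $(E_i)$ be a finite sequence of events adapted to a filtration, and let $p_i$ be the conditional probability of $E_i$ given the preceding $\sigma$-field. Put $S_n=\sum_ip_i$, and let $\mathcal V_n$ be the event that no $E_i$ occurs.

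(a) If $P(S_n\ge s)\to1$, then $\limsup P(\mathcal V_n)\le e^{-s}$.

(b) If $P(S_n\le s)\to1$ and $\max_ip_i\xrightarrow{P}0$, then $\liminf P(\mathcal V_n)\ge e^{-s}$.

(c) $P(\mathcal V_n)\to1$ if and only if $S_n\xrightarrow{P}0$.

*Proof.* Since $(1-p_i)e^{p_i}\le1$, successive conditioning gives $E[1_{\mathcal V_n}e^{S_n}]\le1$. This proves (a) and the "only if" part of (c).

For (b), fix $\eta\in(0,1)$ and delete $E_i$ whenever $p_i>\eta$ or $\sum_{j\le i}p_j>s$. This change is predictable, and with probability tending to one it alters nothing. For the modified events,
$$1=E\prod_i\frac{1-1_{E_i}}{1-p_i}\le P(\mathcal V_n)\,e^{s/(1-\eta)}.$$
Let $\eta\downarrow0$. The "if" part of (c) follows from (b). ∎

**Lemma 5.** Assume (3).

(a) $\max_{i\in\mathcal R_n}(|U_{i,n}-G_i|+|Z_{i,n}-G_i|)=o_p(b_n)$, and $\max_{i\in\mathcal R_n}|G_i|$ has the Gumbel limit.

(b) There is $\eta_0\in(0,1/4)$ such that, with probability tending to one, $|U_i|\le(1-3\eta_0)u_n$ for all low $i\in\mathcal C_n$.

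*Proof.* The first claim follows from Lemma 2(a), (3) and $\max_i|G_i|=O_p(u_n)$.

For $v=a_n+b_nz$, Mills' ratio gives $2n\bar\Phi(v)\to e^{-z}$, so $\max_{i\le n}|G_i|$ has the Gumbel limit. The variable $G_i$ is independent of the event $\{i\in\mathcal R_n\}$. By (A.3), the expected number of $i\notin\mathcal R_n$ with $|G_i|>v$ tends to zero. This proves (a).

In (b) only $\gamma=1/2$ matters. By Lemma 3 and (A.3), the failure probability is at most
$$Cn^{1-\varepsilon\nu/q-(1-\eta_0)(1-3\eta_0)^2},$$
which tends to zero for small $\eta_0$. ∎

### A2 Proof of Proposition 1

The functions $z\mapsto e^{-\alpha z^2/(2\theta_3^2)}$ are uniformly bounded, uniformly Lipschitz, and of total variation two. By Lemma 2(a) and (A.3), replacing each $R_i(\theta)$ by $\sigma G_i$ changes $H_n$ by $O_p(\Delta^c)$, uniformly on $\Theta$. The empirical distribution function of the $G_i$ is uniformly within $O_p(n^{-1/2})$ of $\Phi$. Hence
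$$\sup_\Theta|H_n(\theta)-\sigma^{-\alpha}H(\theta_3/\sigma)|=O_p(n^{-c}),\qquad H(z)=\frac{z^{-\alpha}}{\sqrt{1+\alpha}}-\frac{1+\alpha}\alpha\frac{z^{1-\alpha}}{\sqrt{z^2+\alpha}}.$$
Differentiation gives
$$z^{1+\alpha}H'(z)=(1+\alpha)\frac z{\sqrt{z^2+\alpha}}\Big(1-\frac1{z^2+\alpha}\Big)-\frac\alpha{\sqrt{1+\alpha}}.$$
The right side is negative when $z^2+\alpha\le1$, has positive derivative elsewhere, and vanishes at $z=1$. Thus $H(z)-H(1)\ge c(z-1)^2$ on compact subsets of $(0,\infty)$. Comparing the minimizer with the true parameter gives $(\hat\sigma_n-\sigma)^2=O_p(n^{-c})$. ∎

### A3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Part (a) follows from Lemma 5(a), since with probability tending to one all indices are regular.

Let $\gamma=1/2$, $r_i=2\sqrt{x_i}/(\sigma\sqrt\Delta)$ and $V_i=2X_{t_i}/(\sigma^2\Delta)=(r_i+U_i)^2/2$. Then $r_i>0$ almost surely, and
$$\frac{R_i(\theta)}\sigma=U_i+\frac{U_i^2-4(\theta_1-\theta_2x_i)/\sigma^2}{2r_i}=\frac{V_i-r_i^2/2-2(\theta_1-\theta_2x_i)/\sigma^2}{r_i}.\tag{A.4}$$
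Consider levels $v=v_n$ such that
$$2n\bar\Phi(v)\to\tau_1<\infty,\qquad n\Delta^\nu v^{-2\nu}\to\tau_2<\infty.\tag{A.5}$$
In particular $v\ge(1-o(1))u_n$.

*Step 1: location of the exceedances.* By (A.4), (3) and Lemma 5(b), with probability tending to one every low $i\in\mathcal C_n$ with $|Z_{i,n}|>v$ satisfies $U_i^2>2\eta_0r_iv-C$. By Lemma 3, the conditional probability of this inequality and no jump is at most $Ce^{-cr_iv}$.

Lemma 1(b) gives $P(r_iv\le z)\le Cz^{2\nu}\Delta^\nu v^{-2\nu}$. Hence, for integers $M\ge0$,
$$\limsup_nP\big(\exists\text{ low }i\in\mathcal C_n:\ r_iv>M,\ |Z_{i,n}|>v\big)\le C\tau_2\sum_{j\ge M}(j+1)^{2\nu}e^{-cj}.\tag{A.6}$$
Under (4), take $v=a_n+b_nz$ and $M=0$. Then $\tau_2=0$, and Lemma 5(a) gives the Gumbel limit.

*Step 2: repeated visits to the boundary.* Fix $M\ge1$ and let $N_i=\{r_iv\le M\}\in\mathcal F_{i-1}$. Then $P(N_i)\le C/n$. Since $c_t\ge c\min(t,1)$, Lemma 1(b) gives
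$$P(N_{i+l}\mid\mathcal F_{i-1})\le Cv^{-2\nu}\max(l^{-\nu},\Delta^\nu)\qquad(l\ge1).$$
Therefore
$$\sum_{l=1}^mP(N_{i+l}\mid\mathcal F_{i-1})\le C(\rho_n+m/n),\qquad\rho_n=v^{-2\nu}\sum_{l\le1/\Delta}l^{-\nu}.\tag{A.7}$$
The quantity $\rho_n$ is $O(v^{-2\nu})$ for $\nu>1$, $O(v^{-2}\log n)$ for $\nu=1$, and $O(1/T_n)$ for $\nu<1$. It is always bounded, and it tends to zero under the hypotheses of (c).

On $N_i$ we have $r_i\le M/v\to0$. By (2), the law of $V_i$ given $\mathcal F_{i-1}$ and $i\in\mathcal C_n$ converges weakly to that of $\Gamma_\nu$, uniformly on $N_i$.

*Step 3: necessity in (b).* Suppose (4) fails. Along a subsequence we can choose $v\ge2u_n$ so that (A.5) holds with $\tau_2>0$. Let $N$ count the indices $i\in(n/2,n]$ with $r_iv\le1$, $i\in\mathcal C_n$ and $V_i>C_1$. For a large constant $C_1$, (A.4) and compactness of $\Theta$ show that each such index has $Z_{i,n}>v$.

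The corresponding times $t_{i-1}$ are bounded away from zero. By (A.1) and the limit law of $V_i$, we get $EN\ge c$. By (A.7), $EN^2\le C$. Thus
$$P(M_n^Z>2u_n)\ge(EN)^2/EN^2\ge c$$
along the subsequence, which excludes the Gumbel limit.

*Step 4: a Poisson limit.* Assume the hypotheses of (c) and (A.5). For real $\eta$ define
$$A_i=\{i\in\mathcal R_n,\ |G_i|>v+\eta b_n\},\qquad A_i'=N_i\cap\{i\in\mathcal C_n,\ |V_i-\nu|>r_iv+\eta\}.$$
These two events are disjoint and have probability at most $C/n$.

Split $\{1,\dots,n\}$ into $\lfloor\sqrt{T_n}\rfloor$ consecutive blocks whose sizes differ by at most one. Discard the first $\lceil T_n^{1/4}/\Delta\rceil$ indices of each block. Only $o(n)$ indices are discarded, so their events have total probability $o(1)$. By Markov's inequality, with probability tending to one $X\le T_n$ at the start of every block.

Condition on the past at the start of a block where $X\le T_n$. Each retained index comes at least $T_n^{1/4}$ time units later. Its state $x_i$ has bounded conditional mean and satisfies the second bound of Lemma 1(b), so it is regular with conditional probability $1-o(1)$. Also, (A.1) applies with $t_*=\infty$, $x_*=0$ and $y=\sigma^2\Delta z^2/(4v^2)$. Uniformly over retained indices, the conditional probabilities therefore satisfy
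$$nP(A_i)\to\tau_1e^{-\eta},\qquad nP(r_iv\le z)\to\tau_2K_0z^{2\nu},\qquad K_0=\frac{w_\infty(\beta_2/2)^\nu}{\Gamma(\nu+1)}.$$
Together with the limit law of $V_i$, this gives
$$nP(A_i')\to\tau_2K(M,\eta),\qquad K(M,\eta)=K_0\int_0^MP(|\Gamma_\nu-\nu|>z+\eta)\,d(z^{2\nu}).$$

In a block of size $m=o(n)$, the pairwise intersections over retained $i<j$ have total conditional probability $o(m/n)$:

- A pair whose later event is $A_j$ contributes $O(n^{-2})$, since $G_j$ is independent of $\mathcal F_{j-1}$.
- The pairs $A_i'\cap A_j'$, and the pairs $A_i\cap A_j'$ with $j\ge i+2$, contribute $O((m/n)(\rho_n+m/n))$ in total, by (A.7).
- The event $A_i\cap A_{i+1}'$ has negligible probability, since Lemma 2(a) gives $x_{i+1}\ge\Delta^\varepsilon/2$ outside a negligible event.

By Bonferroni's inequalities, the block contains an event with conditional probability $(m/n)\{\tau_1e^{-\eta}+\tau_2K(M,\eta)+o(1)\}$. Lemma 4, applied to the blocks, yields
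$$P(\text{no }A_i\text{ or }A_i'\text{ occurs})\to\exp\{-\tau_1e^{-\eta}-\tau_2K(M,\eta)\}.\tag{A.8}$$

*Step 5: proof of (c).* By (A.4) and consistency of $\hat\beta_{1n}$,
$$r_iZ_{i,n}=(\sigma/\hat\sigma_n)\{V_i-\nu+o_p(1)\},$$
uniformly over the indices for which $N_i$ occurs. Fix $\eta>0$. By this identity and Lemma 5(a), the following holds with probability tending to one. For all $i\in\mathcal C_n$ that are regular or satisfy $N_i$, the event $A_i\cup A_i'$ with parameter $\eta$ implies $|Z_{i,n}|>v$, which in turn implies $A_i\cup A_i'$ with parameter $-\eta$.

The remaining indices are controlled by (A.6). Letting $\eta\downarrow0$ and then $M\to\infty$ in (A.8) gives $P(M_n^Z\le v)\to e^{-\tau_1-K\tau_2}$.

To obtain uniformity, take any sequence $v_n>0$ and pass to a subsequence on which both expressions in (A.5) converge in $[0,\infty]$. The case of finite limits has been treated. Otherwise, for any $s>0$, increase $v_n$ until $2n\bar\Phi(v_n)+Kn\Delta^\nu v_n^{-2\nu}=s$. By monotonicity, the original probability has upper limit at most $e^{-s}$. It therefore tends to zero, as does its approximation. ∎

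**Proof of Theorem 2.** By Lemma 5(a), the maximum over $\mathcal R_n$ has the Gumbel limit. By Lemma 5(b) and (3), the maximum over low indices of $\mathcal C_n$ is at most $(1-2\eta_0)u_n$ with probability tending to one. It therefore does not affect the limit. ∎

### A4 Proofs of Theorems 3 and 4 and the corollaries

The next lemma controls missed jumps. The one after it bounds the error of an arbitrary rule.

**Lemma 6.** Let $S_n=\sum_iP(i\in\mathcal J_n,\ U_i\le\xi_n+1\mid\mathcal F_{i-1})$. For each $\eta\in(0,1)$,
$$S_n\le B_n(1+\eta)+o_p(1)B_n(3)+o_p(1).$$

*Proof.* For regular $i$, condition on the jump path. Its total size is at least the size of its first jump. By Lemma 2(a), the $i$th term is, up to a negligible error, at most
$$\lambda\Delta\int\Phi\Big(\xi_n+2-\frac{u_ny}{s_nx_i^\gamma}\Big)F(dy).$$
Split the integral at $(1+\eta)s_nx_i^\gamma$ and $3s_nx_i^\gamma$. Since $\xi_n\sim u_n$, it is at most
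$$F((1+\eta)s_nx_i^\gamma)+o(1)F(3s_nx_i^\gamma)+n^{-3}.$$

Now let $i$ be low and $\gamma=1/2$. If the first jump exceeds $\sqrt\Delta$, reduce it to $\sqrt\Delta$ and delete the later jumps. This cannot increase $U_i$. By Lemma 3, outside a negligible event the displacements of $Y$ before and after the jump are each at most $\sqrt\Delta\log n$, and the state just after the jump is at most $3\Delta^\varepsilon$. The jump then raises $Y$ by at least $c\Delta^{(1-\varepsilon)/2}$. Hence
$$U_i\ge c\Delta^{-\varepsilon/2}-2\log n>\xi_n+1.$$
So the $i$th term is at most $\lambda\Delta F(\sqrt\Delta)$ plus a negligible error.

By (A.3), the low indices contribute $o_p(1)\lambda T_nF(\sqrt\Delta)+o(1)$. By Lemma 1(b), with probability tending to one at least half of all indices satisfy $3s_nx_i^\gamma\ge\sqrt\Delta$. On that event $\lambda T_nF(\sqrt\Delta)\le2B_n(3)$. ∎

By Theorem 2, rule (5) raises no false alarm with probability tending to one. By (3), with probability tending to one $U_i>\xi_n+1$ implies $U_{i,n}>\xi_n$ for every $i$. Hence
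$$P(\hat{\mathcal J}_n=\mathcal J_n)\ge P(U_i>\xi_n+1\text{ for all }i\in\mathcal J_n)-o(1).\tag{A.9}$$

**Lemma 7.** With the infimum taken over Borel sets, let
$$e_n(x)=\inf_D\{P_x(1\in\mathcal C_n,\ U_1\in D)+P_x(1\in\mathcal J_n,\ U_1\notin D)\}.$$

(a) The value $P_n^*$ is attained by a rule whose error at index $i$ is an event $E_i\in\mathcal F_i$ with $P(E_i\mid\mathcal F_{i-1})=e_n(x_i)$.

(b) For fixed $0<k<k'$, uniformly in $x\in I_n$,
$$e_n(x)\ge(1-o(1))\min\{\lambda\Delta F(ks_nx^\gamma),\ n^{-k'^2}\}.$$

*Proof.* (a) Let $\varrho(x,x')$ be a jointly measurable version of $P_x(1\in\mathcal J_n\mid X_\Delta=x')$. By the Markov property, the joint law of the observations and the jump indicators factorizes over the intervals. Given all observations, the indicators are therefore independent Bernoulli variables with parameters $\varrho(X_{t_{i-1}},X_{t_i})$.

The most probable configuration declares a jump exactly when this parameter exceeds $1/2$. For given $x$, $U_1$ is a one-to-one function of $X_\Delta$, so the same decision attains $e_n(x)$.

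(b) Fix $l\in(k,k')$ and a Borel set $D$. Let $D_0=D\cap[-lu_n,lu_n]$, with Lebesgue measure $|D_0|$.

If $|D_0|\ge1/\log n$, Lemma 2(b) gives
$$P_x(1\in\mathcal C_n,\ U_1\in D)\ge cn^{-l^2}/\log n\ge n^{-k'^2}.$$

Suppose instead that $|D_0|<1/\log n$. Consider the event that there is exactly one jump, at a time $t\le(1-1/\log n)\Delta$ and of size at most $ks_nx^\gamma$. Its probability is $(1-o(1))\lambda\Delta F(ks_nx^\gamma)$.

Given any such jump, Lemma 2(a) shows that, with probability $1-o(1)$, we have $X_t\in[x/2,2x]$ and
$$|U_1|\le|G_1|+ku_n+o(1)\le lu_n.$$
The Markov property at $t$ and Lemma 2(b) bound the conditional probability of $U_1\in D_0$ by $C|D_0|\sqrt{\log n}+o(1)=o(1)$. Hence $U_1\notin D$ with conditional probability $1-o(1)$. All bounds are uniform in $D$ and $x$. ∎

Put $S_n^*=\sum_ie_n(x_i)$. Take $k<k'=q^{-1/2}$ in Lemma 7(b). Since $\lambda\Delta\le n^{-1/q}$, the minimum there equals its first argument. Each low term of $B_n(k)$ is no larger than any regular term, and the fraction of low indices is $o_p(1)$. Consequently
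$$S_n^*\ge(1-o_p(1))B_n(k)\qquad(0<k<q^{-1/2}).\tag{A.10}$$

**Proof of Theorem 3.** The first assertion of (a) follows from Lemma 6, Lemma 4(c) and (A.9). For the two special cases, note that
$$EB_n(3)\le\lambda T_n\sup_tEF(3s_nX_t^\gamma).$$
If $T_n$ is bounded, this tends to zero because the laws of $X_t$ are tight. If $\gamma<1$ and $F(y)=O(y^r)$ for every $r$, it is $O(T_ns_n^r)$ for every $r$, and again tends to zero.

Part (b) follows from Lemma 7(a), Lemma 4(c) and (A.10).

For (c) we may assume $\lambda>0$. Let $d_n$ be the integral in (6). Lemma 1(a) gives $EB_n(3)\le CT_nd_n$. So (6) implies consistency of rule (5), which implies $P_n^*\to1$.

Conversely, suppose $T_nd_n\ge c$ along a subsequence. Since $d_n\to0$, we have $T_n\to\infty$ along it. Let $\zeta_j$ be the first time the process $L$ in (A.2) reaches $-j$. The cycles $[\zeta_{j-1},\zeta_j)$ carry independent, identically distributed increments of $L$ and have finite mean length. Define
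$$Q_j=\sup_I\ \inf_{t\in I}\ \beta_1\int_{\zeta_{j-1}}^te^{L_t-L_s}ds,$$
where $I$ ranges over the unit intervals in cycle $j$, and $Q_j=0$ if there are none. The $Q_j$ are independent and identically distributed. By (A.2), if $Q_j>0$ then $X\ge Q_j/2$ on some unit interval of cycle $j$.

For $z\ge1$, we have $Q_1\ge\beta_1z$ if the following happen in succession:

1. $|L|<1/2$ on $[0,1]$.
2. $L$ then reaches $2+\log z$ before $-1$.
3. $L$ stays within distance one of that level for one unit of time.

The first and third steps have fixed positive probabilities. The second has conditional probability at least $cz^{-p}$, by optional stopping of $e^{pL}$. Thus $P(Q_1\ge z)\ge c\min(1,z^{-p})$ for all $z>0$, and $EF(ks_nQ_1/2)\ge cd_n$ for fixed $k>0$.

For a small $c'>0$, at least $m_n=\lfloor c'T_n\rfloor$ cycles end before $T_n$ with probability tending to one. On that event,
$$B_n(k)\ge\frac\lambda2\,\Sigma_n,\qquad\Sigma_n=\sum_{j\le m_n}F(ks_nQ_j/2).$$
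The summands are independent and lie in $[0,1]$, so $Ee^{-\Sigma_n}\le e^{-cm_nd_n}$, which is bounded away from one. Hence $B_n(k)$ does not tend to zero in probability. By (b), $P_n^*$ does not tend to one. ∎

**Proof of Theorem 4.** Condition (7) implies $F(y)>0$ for all $y>0$. Put $\ell_n=\lambda T_nF(s_n)$ and $g_n(v)=F(s_nv)/F(s_n)$. Then $g_n$ is nondecreasing,
$$c\min(1,v^\kappa)\le g_n(v)\le C(1+v^\kappa),$$
and
$$B_n(k)=\frac{\ell_n}n\sum_ig_n(kx_i^\gamma),\qquad\Lambda_n=\ell_n\int g_n(x^\gamma)\,\pi(dx).$$
By Lemma 1(a), the laws of $X_t$, and hence $\pi$, have a uniformly bounded moment of some order greater than $\gamma\kappa$. It suffices to treat subsequences on which $\ell_n\to\ell\in[0,\infty]$.

If $\ell=0$, then $\Lambda_n\to0$ and $EB_n(3)\to0$, so Theorem 3(a) applies.

Let $\ell>0$. Then $T_n\to\infty$, because $F(s_n)\to0$. By Helly's theorem we may assume that $g_n\to g$ outside a countable set, with $g$ nondecreasing and positive. Since $\pi$ has no atoms, dominated convergence shows that
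$$m(k)=\int g(kx^\gamma)\,\pi(dx)$$
is positive and continuous in $k>0$, and that $\Lambda_n/\ell_n\to m(1)$.

For every interval $I\subset(0,\infty)$,
$$\frac1n\sum_ig_n(kx_i^\gamma)1_I(x_i)\xrightarrow{P}\int_Ig(kx^\gamma)\,\pi(dx).\tag{A.11}$$
Indeed, on a bounded interval the integrands have uniformly bounded variation, so Lemma 1(c) and dominated convergence apply. The moment bound controls the tail. In particular $B_n(k)/\ell_n\xrightarrow{P}m(k)$.

If $\ell=\infty$, then $\Lambda_n\to\infty$, and $S_n^*\xrightarrow{P}\infty$ by (A.10). Lemmas 7(a) and 4(a) give $P_n^*\to0$, which proves both claims.

Finally let $0<\ell<\infty$. Lemma 6 gives $S_n\le\ell m(1+\eta)+o_p(1)$, and every term of $S_n$ is at most $\lambda\Delta$. Apply Lemma 4(b) and (A.9), and let $\eta\downarrow0$. This gives
$$\liminf P(\hat{\mathcal J}_n=\mathcal J_n)\ge e^{-\ell m(1)}.$$

For the opposite bound, fix $0<k<k'<1$ and $I=[1/M,M]$. For $x\in I$,
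$$\lambda\Delta F(ks_nx^\gamma)=\ell_ng_n(kx^\gamma)/n\le C_M/n\le n^{-k'^2}.$$
Lemma 7(b) and (A.11) now give
$$S_n^*\ge\ell\int_Ig(kx^\gamma)\,\pi(dx)-o_p(1).$$
Apply Lemmas 7(a) and 4(a), and then let $M\to\infty$ and $k\uparrow1$. We obtain $\limsup P_n^*\le e^{-\ell m(1)}$. Since $P(\hat{\mathcal J}_n=\mathcal J_n)\le P_n^*$ and $\Lambda_n\to\ell m(1)$, the proof is complete. ∎

**Proof of Corollary 1.** The ratio $F(y)/\min(1,y^\kappa)$ is bounded above and away from zero, so (7) holds. Dominated convergence gives the formula for $\Lambda_n$. For $\Delta_n=n^{-a}$, $\Lambda_n$ has order $n^{1-a(1+\kappa/2)}(\log n)^{\kappa/2}$. This tends to zero if $a>2/(2+\kappa)$, and to infinity otherwise. ∎

**Proof of Corollary 2.** The last assertion follows from Theorem 1(b). For the first, the rule entered the proofs above only through (A.9), so it suffices to verify that inequality for $Z_{i,n}$.

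By Theorem 1, there is no false alarm with probability tending to one. For regular $i$, concavity of $h$ gives $R_i(\theta)/\sigma\ge U_i-C\Delta^{1/4}$ on $\Theta$. For low $i$ with $\gamma=1/2$ and $U_i>\xi_n+1$, the first expression in (A.4) gives $R_i(\theta)/\sigma\ge U_i$. By (3), with probability tending to one $U_i>\xi_n+1$ therefore implies $Z_{i,n}>\xi_n$ for all $i$. This proves (A.9) for the Euler rule. ∎
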